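# A Generically Optimal Stationarity Condition for Smooth Reformulations of Semialgebraic Cardinality-Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which stationary points of a cardinality-constrained problem with semialgebraic constraints can be eliminated by a smooth reformulation. Call a feasible point *essentially stationary* if the set of nearby feasible points at which the objective decreases at a linear rate is empty or not contractible. Every such point is a limit of approximate stationary points of the penalty subproblems of every reformulation whose feasible set is semialgebraic and projects properly onto the original one with contractible fibers. Our main theorem is the converse. Let the cardinality bound be at most $n-6$, let the objective be $C^2$, and let the feasible set be bounded or the objective semialgebraic. Then, for almost every linear perturbation of the objective, the feasible set can be described by one smooth semialgebraic inequality whose approximate KKT points are exactly the essentially stationary points. No constraint qualification is needed. The inequality depends on the objective and is not explicit. We also prove that removability of a stationary point is undecidable, even for linear data.

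## 1 Introduction

*Cardinality-constrained optimization problems* (CCOP) arise in portfolio selection, compressed sensing and regression. A common approach is to describe the feasible set by smooth constraints, as in the relaxation of Burdakov, Kanzow and Schwartz [6], and to apply a safeguarded augmented Lagrangian method [10]. The new constraints are degenerate, so the limit points are studied through sequential optimality conditions.

For nonlinear programs these include the approximate KKT (AKKT) condition [2] and its positive version [1]. The best guarantee for augmented Lagrangian methods on a *given* system of constraints is studied in [3]. For CCOP, Kanzow, Raharja and Schwartz [11] introduced CC-AM-stationarity. Pang, Xue and Xu [17] observed that it admits too many candidates and replaced it by the stronger CC-PAM-stationarity. Their Example 3.2 shows that nonminimizers still remain. Is this a defect of the condition, of the reformulation, or of the problem? How small can the set of candidates be made if the reformulation may be chosen freely?

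For problems with semialgebraic constraints, our contributions are the following.

- We define *essential stationarity* (E-stationarity), which depends only on the feasible set and the gradient of the objective. It holds at local minimizers and implies CC-PAM-stationarity, and it can leave one candidate where the latter leaves $2^\kappa$. No faithful reformulation (Definition 2.1) eliminates an E-stationary point (Theorem 3.1).

- We prove that, generically, all other points can be eliminated at once (Theorem 4.1). Suppose that $\kappa\le n-6$, that $f$ is $C^2$, and that the feasible set is bounded or $f$ is semialgebraic. For almost every linear perturbation of $f$, some description of the feasible set has exactly the E-stationary points as its AKKT points. In this setting E-stationarity is the best guarantee that the first-order subproblem test of the augmented Lagrangian method can give on a faithful reformulation (Theorem 5.1).

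- We show that no algorithm decides whether a given point can be eliminated, even when $f$, $g$ and $h$ are linear (Theorem 5.2).

Theorem 3.1 is a version of a known principle, namely that changes of topology force critical points. E-stationarity is modeled on the lower half-link of stratified Morse theory [8] and on the microsupport [12]. Vichery [23] used the latter to define a subdifferential that is stable under uniform approximation. The closest work on CCOP is the Morse theory of Lämmel and Shikhman [14], which assumes a linear independence constraint qualification. To our knowledge the converse, Theorem 4.1, is new. Methods that use second derivatives [15] or treat the cardinality constraint directly [4] are outside the scope of our lower bound.

Section 2 collects the tools. Section 3 introduces the condition, and Section 4 constructs the optimal description. Section 5 gives the algorithmic consequences, and Section 6 concludes.

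*Notation.* $B_r$ is the closed Euclidean ball of radius $r$ about $0$, $e$ is the vector of ones, and $x\circ y$ is the componentwise product. We write $x_+=\max\{x,0\}$ and $I_0(x)=\{i:x_i=0\}$. The symbol $\simeq$ denotes homotopy equivalence. The empty set is not contractible.

## 2 Preliminaries

We consider
$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad \|x\|_0\le\kappa, \tag{1}$$
where $x\in\mathbb R^n$ and $\kappa<n$. Throughout, $f,g,h$ are $C^1$ and $g,h$ are semialgebraic. The feasible set $X$ is assumed nonempty. It is closed and semialgebraic, and $\dim X\le\kappa$.

**Definition 2.1.** A $C^1$ system $G(x,y)\le0$, $H(x,y)=0$ is a *faithful reformulation* if its solution set $Z$ is semialgebraic and $(x,y)\mapsto x$ maps $Z$ properly onto $X$ with contractible fibers. A faithful reformulation without auxiliary variables $y$ is a *description* of $X$.

The relaxation used in [10, 17] replaces $\|x\|_0\le\kappa$ by $x\circ y=0$, $e^Ty\ge n-\kappa$, $y\le e$. It is faithful, because its fibers are uniformly bounded polytopes.

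A *defining function* of $X$ is a nonnegative semialgebraic $C^1$ function with zero set $X$. For defining functions $P_1,\dots,P_j$ on an open semialgebraic set $O$, put
$$\mathcal N(P_1,\dots,P_j)=\Big\{(x,\xi):\ x\in X\cap O,\ \ \xi=\lim_k\sum_i\lambda_i^k\nabla P_i(x^k)\ \text{ for some }x^k\to x,\ \lambda^k\ge0\Big\}.$$
Thus $x$ is an AKKT point of $\min\{f:P\le0\}$ exactly when $(x,-\nabla f(x))\in\mathcal N(P)$.

**Definition 2.2** [17]. A point $x^*\in X$ is *CC-PAM-stationary* if there are $x^k\to x^*$ and multipliers $\lambda^k\ge0$, $\mu^k$, $\gamma^k$ such that:

- $\nabla f(x^k)+\nabla g(x^k)\lambda^k+\nabla h(x^k)\mu^k+\gamma^k\to0$;
- $\lambda^k$ is supported on the constraints active at $x^*$, and $\gamma^k$ on $I_0(x^*)$;
- each product $\lambda_i^kg_i(x^k)$, $\mu_i^kh_i(x^k)$, $\gamma_i^kx_i^k$ is positive if the modulus of its multiplier, divided by $\|(1,\lambda^k,\mu^k,\gamma^k)\|_\infty$, has a positive limit.

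We use the basic semialgebraic theorems of [5] freely. These are semialgebraic choice, curve selection, cell decomposition, triangulation, finiteness of critical values, and the Łojasiewicz inequalities, whose exponents are uniform in semialgebraic families. We also use Hardt's theorem: a continuous semialgebraic map is a product over each piece of a finite semialgebraic partition of its target. A function is *Nash* if it is semialgebraic and analytic. Three further facts are needed.

**(S1) Puiseux expansion with parameters** [18]. Let $\phi(s,\tau)$ be a nonvanishing semialgebraic map, defined for $s$ in an open set and small $\tau>0$. On a smaller open set, $\phi=\tau^\alpha\Phi(s,\tau^{1/j})$, where $\Phi$ is analytic up to $\tau=0$ and $\Phi(s,0)\ne0$.

**(S2) Approximation** [5, 20]. A semialgebraic $C^j$ function on an open set can be approximated by a Nash function, together with its derivatives up to order $j$, within any positive continuous semialgebraic error. If $P$ is continuous, semialgebraic and Nash off its zero set, then $P^N$ is $C^\ell$ for any given $\ell$ and all large $N$.

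**(S3) Generic points** [5, Chap. 5, Sects. 7.4 and 8.10]. Let $\mathbb K\subset\mathbb R$ be a countable real closed field. A point $s^*$ is *generic* if its coordinates are algebraically independent over $\mathbb K$.

- The dimension of a $\mathbb K$-semialgebraic set is the largest transcendence degree of its points. If the set contains a generic $s^*$, it contains a neighborhood of $s^*$.
- A semialgebraic function defined over the real closure of $\mathbb K(s^*)$ is the fiber at $s^*$ of a $\mathbb K$-semialgebraic family. If $s^*$ is generic and this fiber is continuous, or Nash on an open set, then the family is jointly so for $s$ near $s^*$.
- If a semialgebraic function with prescribed first-order properties exists, it can be chosen over any real closed field over which those properties are stated. For fixed complexity, being Nash is such a property.

Fix such a field $\mathbb K$ over which $X$ is defined. Given $x^*\in\mathbb R^n$, order the coordinates so that $x^*=(s^*,\phi(s^*))$, with $s^*$ generic and $\phi$ Nash over $\mathbb K$ near $s^*$. Writing $x=(s,\phi(s)+u)$ gives the *adapted coordinates* $(s,u)$ at $x^*$. Gradients are transformed as covectors.

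The next two lemmas are a special case of the Nash isotopy lemma and the relative h-cobordism theorem, the latter stated for functions.

**Lemma 2.1** [7]. *Let $B$ be a closed ball and $I$ an open interval. Let $M\subset B\times I$ be a closed Nash hypersurface, transverse to $\partial B\times I$, with $\partial M=M\cap(\partial B\times I)$. Suppose that the projection to $I$ is a submersion on $M$ and on $\partial M$. For $t_0\in I$ there is a Nash family of diffeomorphisms $\varphi_t$ of $B$ with $\varphi_{t_0}=\mathrm{id}$ and $\varphi_t(M_t)=M_{t_0}$.*

**Lemma 2.2** [16, 21]. *Let $W$ be a compact smooth manifold with corners, of dimension at least $6$. Let $F:W\to[a,b]$ be smooth with regular values $a,b$, and let the boundary faces of $W$ be $W_-=F^{-1}(a)$, $W_+=F^{-1}(b)$, and a possibly empty side. Suppose that the restriction of $F$ to the side has no critical point, that $W$, $W_-$, $W_+$ are simply connected, and that $H_*(W,W_-;\mathbb Z)=0$. Then some smooth function without critical points agrees with $F$ near $\partial W$.*

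## 3 A New Optimality Condition

Let $x^*\in X$ and $v=-\nabla f(x^*)$. For $\theta,r>0$ put
$$D(\theta,r)=\{x\in X:\ 0<\|x-x^*\|\le r,\ \ v^T(x-x^*)\ge\theta\|x-x^*\|\}.$$

**Lemma 3.1.** *There is $\theta_0>0$ with the following property. If $0<\theta'\le\theta\le\theta_0$, then $D(\theta,r)\subset D(\theta',r')$ is a homotopy equivalence for all sufficiently small $r\le r'$.*

*Proof.* Let $x^*=0$. By Hardt's theorem for $\|x\|$, the set $D(\theta',r')$ is a product over $(0,r']$ when $r'$ is small. So we may take $r=r'$. Now apply Hardt's theorem to $x\mapsto(v^Tx/\|x\|,\|x\|)$ on $X\setminus\{0\}$. One piece of the partition contains a set $\{(a,b):0<a\le\theta_0,\ 0<b<\bar r(a)\}$, with $\bar r$ continuous and positive. The map is therefore a product over $[\theta',\theta]\times(0,r]$ for small $r$. Moving the first coordinate to $\theta$ gives a deformation retraction. ∎

**Definition 3.1.** The common homotopy type in Lemma 3.1 is the *descent link* of $x^*$. The point $x^*$ is *E-stationary* if its descent link is not contractible.

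The descent link is empty exactly when no tangent direction of $X$ is a descent direction. In particular, local minimizers are E-stationary. By Lemma 3.1, the link is contractible if and only if the following holds.

**(C)** For every $\theta>0$ there is $\theta'\in(0,\theta]$ such that, for every $r'>0$, the set $D(\theta',r')$ is nonempty and the inclusion $D(\theta,r)\subset D(\theta',r')$ is null-homotopic for small $r$.

Near $x^*$, each cone $\{v^T(x-x^*)\ge\theta\|x-x^*\|\}$ in one $C^1$ chart lies in such a cone in any other chart. Hence (C) does not depend on the chart.

**Theorem 3.1.** *Let $x^*$ be E-stationary. Let $Z$ be the feasible set of a faithful reformulation and $Z_*$ its fiber over $x^*$. Let $\psi_k\ge0$ be $C^1$ functions that tend to $0$ uniformly on compact subsets of $Z$, and to $\infty$ uniformly on compact subsets of its complement. Then there are points $z^k$ with*
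$$\operatorname{dist}(z^k,Z_*)\to0,\qquad\nabla(f+\psi_k)(z^k)\to0 .$$

*Proof.* Let $x^*=0$, and suppose that the conclusion fails. Then there are $b,\epsilon>0$ such that, along a subsequence, $\Phi_k=\psi_k-v^Tx$ satisfies $\|\nabla\Phi_k\|>2b$ on $O=\{z:\operatorname{dist}(z,Z_*)<\epsilon\}$. A partition of unity gives smooth fields $V_k$ on $O$ with $\|V_k\|\le1$ and $\nabla\Phi_k^TV_k\le-2b$. We shall verify (C).

Given $\theta$, put $\theta'=\frac12\min\{\theta,b\}$. Given $r'$, put $T=\frac12\min\{\epsilon,r'\}$. For small $r$ the following hold:

- $r<T/2$ and $\|v\|r<bT$;
- $X\cap B_r$ is contractible, and $D(\theta,r)$ deformation retracts onto $L=D(\theta,r)\cap\partial B_r$;
- the points of $Z$ over $B_{2r}$ lie within $\epsilon/2$ of $Z_*$.

A proper surjection with contractible fibers between locally compact polyhedra has arbitrarily accurate continuous approximate right inverses [9]. So for $\eta\in(0,r)$ there is a continuous map $X\cap B_r\to Z$ that changes $x$ by at most $\eta$. Take $k$ so large that $\psi_k\le\eta$ on its image, and follow $V_k$ from that image for time $\tau\in[0,T]$. The trajectories $z(\tau)=(x(\tau),y(\tau))$ stay in $O$ and satisfy
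$$0\le\psi_k(z(\tau))\le\eta+v^T(x(\tau)-x(0))-2b\tau .$$
Thus $\psi_k$ is bounded along them, independently of $k$. For large $k$ they therefore stay within $\eta$ of $Z$.

Compose $x(\tau)$ with a retraction of a neighborhood of $X$ onto $X$. This gives a continuous map $\Theta:(X\cap B_r)\times[0,T]\to X$ with
$$\|\Theta(x,\tau)-x\|\le\tau+o(1),\qquad v^T\Theta(x,\tau)\ge v^Tx+2b\tau-o(1),$$
uniformly as $\eta\to0$. For small $\eta$, it maps both $L\times[0,T]$ and $(X\cap B_r)\times\{T\}$ into $D(\theta',r')$. Retracting the segments from $x$ to $\Theta(x,0)$ joins the inclusion of $L$ to $\Theta(\cdot,0)$ within the same set. So this inclusion is homotopic to a map that factors through the contractible set $X\cap B_r$. This proves (C), a contradiction. ∎

Taking $\psi_k=k(\|G_+\|^2+\|H\|^2)$ shows that every faithful reformulation has an AKKT point over $x^*$.

**Proposition 3.1.** *Every E-stationary point is CC-PAM-stationary.*

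*Proof.* Let $\sigma(x)=\sum_{|J|=\kappa+1}\prod_{i\in J}x_i^2$ and $P=\frac12\|g_+\|^2+\frac12\|h\|^2+\sigma$. Theorem 3.1 gives $x^k\to x^*$ with $\nabla f(x^k)+k\nabla P(x^k)\to0$. The Łojasiewicz gradient inequality yields $kP(x^k)\to0$, as in [11, 17].

Put $\lambda^k=kg(x^k)_+$, $\mu^k=kh(x^k)$ and $\gamma^k=k\nabla\sigma(x^k)$. Every nonzero multiplier has the sign of its constraint value. Since $0\le\gamma_i^kx_i^k\le2kP(x^k)$, the components $\gamma_i^k$ with $x_i^*\ne0$ tend to zero and may be replaced by zero. ∎

**Proposition 3.2.** *Add constraints $x_i\ge0$, $i\in J$, to (1), where $J$ may be empty. At a feasible $x^*$, suppose that the gradients of the active $g_i$, of the $h_j$, and of the $x_i$ with $i\in I_0(x^*)$ are linearly independent. Suppose also that*
$$\nabla f(x^*)+\nabla g(x^*)\lambda+\nabla h(x^*)\mu+\gamma=0,$$
*with $\lambda\ge0$ supported on the active set and $\gamma$ on $I_0(x^*)$. Let $q=|\{i\notin J:\gamma_i\ne0\}|+|\{i\in J:\gamma_i>0\}|$. Then $x^*$ is E-stationary if and only if $q=0$ or $q>\kappa-\|x^*\|_0$.*

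*Proof.* Complete the listed functions to a chart $z$ centered at $x^*$. Shrink to zero each coordinate with $v_iz_i\le0$. This deformation is continuous and preserves $D(\theta,r)$. For small $\theta$, what remains is a punctured cone over the complex of subsets of a $q$-element set with at most $\kappa-\|x^*\|_0$ elements. This complex is contractible exactly when it is a full nonempty simplex. ∎

If $J=\emptyset$ and $\gamma_i\neq0$ for all $i\in I_0(x^*)$, the point is always E-stationary. This agrees with the cell attachments found in [14].

**Example 3.1.** Example 3.2 of [17] minimizes $\frac12\|x-e\|^2$ in $\mathbb R^2$ with $\kappa=1$. The descent link of the origin consists of two points. The origin is not a local minimizer, but no faithful reformulation eliminates it.

**Example 3.2.** Minimize $\frac12\|x-a\|^2$ subject to $x\ge0$ and $\|x\|_0\le\kappa$, where $a$ has $\kappa$ positive and $n-\kappa$ negative entries. Keep any subset of the positive entries of $a$ and set the other entries to zero. The resulting $2^\kappa$ points are CC-PAM-stationary, with $\gamma^k=a-x^*$ and $x^k=x^*+\gamma^k/k$. By Proposition 3.2, only the global minimizer $a_+$ among them is E-stationary.

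The description $P(x)=\|(-x)_+\|^2+\sigma(x_+)\le0$ has $a_+$ as its only AKKT point. Indeed, at an AKKT point $x^*$ we have $x_i^*=a_i$ on the support, as in Proposition 3.1. If $x_i^*=0<a_i$, then $\partial_iP(x^k)>0$, so $x^k$ has at least $\kappa+1$ positive entries. Along a subsequence, one of them has a fixed index $j$ with $a_j<0$. Then $\partial_jP(x^k)\ge0$ contradicts $a_j-x_j^*<0$.

## 4 An Optimal Description of the Feasible Set

We now show that the elimination in Example 3.2 is generically possible. We cut $X$ by hyperplanes orthogonal to $v$ and cancel the critical points of a defining function in each slice. AKKT is a limiting condition, so the gradient must also stay at a positive angle from $v$ as the slices approach $x^*$. Lemmas 4.4 and 4.5 provide this uniformity.

Part (b) of the first lemma is a form of Thom's $a_f$ condition; compare [19].

**Lemma 4.1.** *Let $P_1,\dots,P_j$ be defining functions of $X$ on $O$.*

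*(a) For each closed ball $B\subset O$ there is $a>0$ such that, for all $\lambda\ge0$ and all $x\in B\setminus X$ near $X$,*
$$\Big\|\sum\lambda_i\nabla P_i(x)\Big\|\ge\operatorname{dist}(x,X)^{-a}\sum\lambda_iP_i(x).$$

*(b) Suppose that the $P_i$ are defined over $\mathbb K$. If $(x^*,\xi)\in\mathcal N(P_1,\dots,P_j)$, then the $s$-component of $\xi$ in adapted coordinates vanishes. Moreover, $\dim\mathcal N(P_1,\dots,P_j)\le n$.*

*Proof.* Let $x(\tau)\notin X$ be a semialgebraic curve converging to a point of $X\cap O$. Then $P_i(x(\tau))$ has order $\tau^{\alpha_i}$ with $\alpha_i>0$. For $\xi(\tau)=\sum\lambda_i(\tau)\nabla P_i(x(\tau))$ with $\lambda(\tau)\geq0$, we get
$$\xi(\tau)^T\tau x'(\tau)=\sum\lambda_i(\tau)P_i(x(\tau))(\alpha_i+o(1)).$$
Since $\tau x'\to0$,
$$\xi(\tau)\text{ bounded}\quad\Longrightarrow\quad\sum\lambda_i(\tau)P_i(x(\tau))\to0. \tag{2}$$

(a) Take the infimum of $\|\sum\lambda_i\nabla P_i(x)\|$ subject to $x\in B$, $\operatorname{dist}(x,X)=\tau$, $\lambda\geq 0$ and $\sum\lambda_iP_i(x)=1$. By (2) it tends to infinity as $\tau\to0$. Being semialgebraic, it exceeds a negative power of $\tau$.

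(b) Work in adapted coordinates. If the first assertion fails, genericity gives a limit $\xi(s)$ with nonzero $s$-component at $(s,0)$ for every $s$ near $s^*$. Choose approximating points $x(s,\tau)\notin X$ and multipliers semialgebraically. By (S1), on an open set of $s$ we have $D_sx\to(I,0)$ and $D_s[P_i\circ x]=O(P_i\circ x)$. Then (2) gives
$$\xi(s,\tau)^TD_sx=\sum\lambda_iD_s[P_i\circ x]\to0,$$
a contradiction. Hence $(x^*,\xi)$ is algebraic over $s^*$ and the $u$-component of $\xi$, which together are $n$ numbers. The dimension bound follows from (S3). ∎

**Lemma 4.2.** *Let $p$ be a defining function of $X'\subset\mathbb R^m$, with $0\in X'$. There is a nowhere dense semialgebraic subset $A$ of the unit sphere, defined over the same field as $p$, with the following property. For a unit vector $\nu\notin A$, take orthonormal coordinates $u=(w,t)$ with $t=\nu^Tu$. Then there are $R_0,c_0>0$ such that, at all $u\notin X'$ near $0$, we have $\nabla p\ne0$ and*
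$$c_0\,\partial_tp\le\|\nabla_wp\|\qquad\text{if }\|w\|\ge R_0t, \tag{3}$$
$$\Big\|\,\|w\|\nabla_w\log p+\beta\frac w{\|w\|}\Big\|\ge c_0(1+\beta)\qquad\text{if }\|w\|\ge R_0|t|,\ \beta\ge0. \tag{4}$$

*Proof.* Lemma 4.1(a) gives $\nabla p\ne0$. Let $A_0$ consist of the unit vectors $\xi$ for which some sequence $u\to0$ outside $X'$ has $\nabla p/\|\nabla p\|\to\xi$ and $\xi^Tu/\|u\|\to0$. Put $A=A_0\cup(-A_0)$.

Suppose that $A_0$ has interior points. For $\xi$ in that interior, choose such points $u(\xi,\tau)$ semialgebraically, with $p(u(\xi,\tau))=\tau$. By (S1), on an open set $\tau^{-\alpha}u$ converges in $C^1$ to a nonvanishing map $a(\xi)$, and $\xi^Ta(\xi)=0$. Differentiating $p(u)=\tau$ with respect to $\xi$ gives $\xi^TDa(\xi)=0$. Differentiating $\xi^Ta=0$ now shows that $a(\xi)$ is orthogonal to the tangent space of the sphere, as well as to $\xi$. Thus $a=0$, a contradiction.

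If (3) or (4) fails for all choices of constants, curve selection gives a curve $u(\tau)\to0$ outside $X'$ that witnesses the failure. Parametrize it by $\tau=\|u\|$. Then $u'$ and $u/\tau$ have the same limit, and $\tau\frac d{d\tau}\log p\to\alpha>0$.

For (3), the curve has $\nabla p/\|\nabla p\|\to\nu$ and $\lim t/\tau\le0$. Since $p$ increases along it, $\lim t'\ge0$. So $t/\tau\to0$ and $\nu\in A_0$, a contradiction.

For (4), the curve has $t/\tau\to0$ and $\|w\|\nabla_w\log p=-\beta w/\|w\|+o(1+\beta)$. The chain rule gives
$$\tau\,(\partial_t\log p)\,t'=\alpha+\beta+o(1+\beta).$$
Since $t'\to0$, it follows that $\|\nabla_wp\|=o(|\partial_tp|)$. Again $\nu\in A$, a contradiction. ∎

**Lemma 4.3.** *Let $d\ge6$ and $0<R_0<R$. Let $p$ be a defining function of $Y\subset\mathbb R^d$ that is Nash off $Y$. Suppose that $\dim Y\le d-4$, that $Y\cap B_R$ is contractible, and that $\nabla p(\omega)$ is not a nonpositive multiple of $\omega$ when $\omega\notin Y$ and $R_0\le\|\omega\|\le R$. Then for every small $a>0$ there is a polynomial $Q$ such that, on $B_R\cap\{p\ge a\}$,*
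$$0\notin\operatorname{conv}\big(\{\nabla Q\}\cup\{\nabla p\ \text{ if }p=a\}\cup\{\omega\ \text{ if }\|\omega\|=R\}\big). \tag{5}$$

*Proof.* On the shell $R_0\le\|\omega\|\le R$ off $Y$, the field $\zeta=\nabla p/\|\nabla p\|+\omega/\|\omega\|$ strictly increases both $p$ and $\|\omega\|$. Put
$$\hat p=\big(1+(\|\omega\|/R_0)^{2N}\big)p,\qquad b=1+2\max_{B_{R_0}}p .$$
Take $N$ so large that $\hat p|_{\partial B_R}$ has no critical value in $(0,b]$. The function $\hat p$ has no critical point in the shell off $Y$.

Write $T_\alpha=B_R\cap\{\hat p\le\alpha\}$. For small $a'>0$, the function $\hat p$ has no critical value in $(0,a']$, we have $T_{a'}\simeq Y\cap B_R$, and $T_{a'}\setminus Y$ is a product over $(0,a']$. We check the hypotheses of Lemma 2.2 for $\hat p$ on $W=B_R\cap\{a'\le\hat p\le b\}$.

The compact set $B_R\cap\{\hat p\ge b\}$ lies in the shell. Each trajectory of $\zeta$ in it runs from $W_+$ to $\partial B_R$. Hence $B_R$ deformation retracts onto $T_b$, and
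$$W_+\simeq\partial B_R\cap\{\hat p\ge b\}\simeq\partial B_R\setminus Y.$$
Also $W_-\simeq T_{a'}\setminus Y$ and $W\simeq T_b\setminus Y$. The manifolds $T_{a'}$ and $T_b$ are contractible, and $\partial B_R$ is simply connected. Removing a closed semialgebraic set of codimension at least three preserves simple connectivity. So $W$ and $W_\pm$ are simply connected. By excision, $H_*(W,W_-)=H_*(T_b,T_{a'})=0$.

Extend the function given by Lemma 2.2 by $\hat p$ outside $W$. We obtain a smooth $Q$ without critical points on $B_R\setminus Y$, equal to $\hat p$ near $Y$ and near $\partial B_R$. By Lemma 4.1(a), $\|\nabla\log p\|\to\infty$ near $Y$. Hence $\nabla Q^T\nabla p>0$ on $\{p=a\}$ for small $a$. On $\partial B_R$, all vectors in (5) have positive inner product with $\zeta$. Thus (5) holds. By compactness it survives a $C^1$ approximation of $Q$ by a polynomial. ∎

The next lemma is Kurdyka's desingularization argument [13] with a parameter.

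**Lemma 4.4.** *Let $F_t$, for small $t>0$, be a semialgebraic family of continuous nonconstant functions on a closed ball, with minimum $0$. Where $F_t>0$, suppose that $F$ is jointly $C^1$ and $\nabla F_t\ne0$. Then, for small $t$, there is a semialgebraic family of continuous nondecreasing functions $\Psi_t$ with $\Psi_t(0)=0$, jointly $C^1$ for positive arguments, such that $U_t=\Psi_t\circ F_t$ is bounded independently of $t$ and $\|\nabla U_t\|\ge1$ where $F_t>0$.*

*Proof.* Choose semialgebraically a minimizer $\omega_t(\tau)$ of $\|\nabla F_t\|$ on the level $F_t=\tau>0$. For small $t$, cell decomposition gives $C^1$ functions $0=\tau_0<\tau_1(t)<\dots<\tau_J(t)=\max F_t$. Between consecutive ones, $\omega$ is jointly $C^1$ and the $\tau$-derivative of each coordinate has constant sign. On each such band, a signed sum $A_j$ of the coordinates is bounded. Since $F_t(\omega_t(\tau))=\tau$, it satisfies
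$$\partial_\tau A_j=\|\partial_\tau\omega_t\|_1\ge1/\|\nabla F_t(\omega_t(\tau))\|.$$

Take a semialgebraic $\epsilon(t)>0$ smaller than a quarter of every gap and smaller than $\min\{\|\nabla F_t\|:F_t\ge\tau_1/2\}$. Precompose $A_j$ with a nondecreasing, piecewise quadratic $C^1$ map into $(\tau_j,\tau_{j+1})$ that is the identity on $[\tau_j+\epsilon,\tau_{j+1}-\epsilon]$. For $j=0$, let this map be the identity on $(0,\tau_1-\epsilon]$.

Fix a bounded nondecreasing semialgebraic $C^1$ function $S$ with $S'\ge1$ on $[-1,1]$. Add the modified $A_j$ and the functions $S((\tau-\tau_j)/\epsilon)$, $1\le j\le J$, and subtract the limit of the sum at $\tau=0$. The result has all the required properties for small $t$. ∎

**Lemma 4.5.** *In Lemma 4.2, let $p$ be Nash off $X'$, let $\dim X'\le m-6$, and let $\nu\notin A$. Put $Y_t=\{\omega:(t\omega,t)\in X'\}$. Suppose that, for some $R>R_0+1$, the set $Y_t\cap B_R$ is contractible for all small $t>0$. Then near $0$ there is a continuous semialgebraic $\tilde P\ge0$ with zero set $X'$, Nash off $X'$, such that for some constant $C>0$,*
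$$\partial_t\tilde P<C\|\nabla_w\tilde P\|\quad\text{off }X'. \tag{6}$$

*Proof.* The hypothesis forces $\dim X'\ge1$. So $d=m-1\ge6$ and $\dim Y_t\le d-5$. Put $p_t(\omega)=p(t\omega,t)$. Throughout, $t>0$ is small, so the semialgebraic functions of $t$ chosen below are Nash.

For $\omega\notin Y_t$ with $R_0\le\|\omega\|\le R+2$, let $\mathcal K$ be the convex cone generated by $\nabla p_t(\omega)$ and $\omega$. By (4), the norm of a nonnegative combination of these vectors is at least a fixed fraction of the norm of each term. Hence there is $c_1>0$, independent of $t$ and $\omega$, with
$$\|\nabla p_t\|\ge c_1p_t,\qquad\Big\|\sum\xi_i\Big\|\ge c_1\sum\|\xi_i\|\quad\text{for }\xi_i\in\mathcal K. \tag{7}$$

*Step 1: cancellation in all slices.* Choose a semialgebraic $a(t)>0$ below $\max_{B_R}p_t$ and below all positive critical values of $p_t$ and $p_t|_{\partial B_R}$. Fix a small $t_0$. Multiply $a(\cdot)$ by a small constant so that Lemma 4.3 gives a polynomial $Q$ for $p_{t_0}$ and $a(t_0)$. Normalize it so that $2\le Q\le3$ on $B_R$.

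Apply Lemma 2.1 to the hypersurface $\{p_t=a(t)\}$. By continuity in $t$, the diffeomorphisms $\varphi_t$ also preserve its two sides. Hence $Q_t=Q\circ\varphi_t$ satisfies (5) for $p_t$ and $a(t)$. By compactness there is a semialgebraic $\eta(t)\in(0,1)$ such that (5) remains true on $B_R\cap\{p_t\ge a\}$ when its two conditions are relaxed to $p_t\le a+\eta$ and $\|\omega\|\ge R-\eta$.

Let $\widetilde\max$ and $\widetilde\min$ be $\frac12(\alpha+\beta\pm|\alpha-\beta|)$, with $|z|$ replaced by $(1+z^2)/2$ for $|z|\le1$. They are $C^1$, and their partial derivatives are nonnegative with sum one. They equal $\max$ and $\min$ when $|\alpha-\beta|\ge1$. Define
$$F_t=\frac{5a}\eta+\widetilde\min\Big\{\frac{5(p_t-a)}\eta,\ \widetilde\max\Big\{Q_t,\ \frac{5(\|\omega\|-R+\eta)}\eta\Big\}\Big\}.$$
For $\|\omega\|\ge R-\eta/5$ the inner maximum equals its second argument. This defines $F_t$ on all of $B_{R+2}$. There are three cases.

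- If $p_t\le a$, then $F_t=5p_t/\eta$.
- If $p_t>a$ and $\|\omega\|\ge R-\eta/5$, then $\nabla F_t$ is a nontrivial nonnegative combination of $\nabla p_t$ and $\omega$.
- Otherwise the inner maximum is at most $4$. Then $\nabla F_t$ is a nontrivial nonnegative combination of the vectors in the relaxed form of (5).

Therefore $F_t\ge0$ has zero set $Y_t\cap B_{R+2}$ and no critical point off it. For $\|\omega\|\ge R$, its gradient lies in $\mathcal K$.

*Step 2: a uniform bound in the slices.* Take $U_t$ from Lemma 4.4. The Łojasiewicz inequality gives an integer $N$ and a semialgebraic $\lambda(t)>0$ with $\lambda U_t^N\le p_t$ on $B_{R+2}$. Let $\chi$ be a nondecreasing semialgebraic $C^1$ function of $\|\omega\|$, equal to $0$ up to $R$ and to $1$ from $R+1$ on. Define
$$\tilde P(t\omega,t)=(1-\chi)\lambda U_t^N+\chi p_t\qquad(t>0,\ \|\omega\|\le R+2),$$
and put $\tilde P=p$ elsewhere. Then $0\le\tilde P\le p$, the zero set of $\tilde P$ is $X'$, and $\tilde P$ is $C^1$ off $X'$.

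Its gradient with respect to $\omega$ is
$$(1-\chi)\lambda NU_t^{N-1}\nabla U_t+\chi\nabla p_t+\chi'\,(p_t-\lambda U_t^N)\frac\omega{\|\omega\|}.$$
For $\|\omega\|\le R$ only the first term occurs. For $\|\omega\|\ge R$ all three terms lie in $\mathcal K$. By (7) and Lemma 4.4 there is $c_2>0$ such that, off $X'$,
$$t\|\nabla_w\tilde P\|\ge c_2\tilde P\qquad\text{if }\|w\|\le(R+2)t. \tag{8}$$

*Step 3: the angle.* We claim that $|\partial_t\tilde P|/\|\nabla_w\tilde P\|$ is bounded in this cone near $0$. Otherwise it tends to infinity along a semialgebraic curve $(w(t),t)$ in the cone. Along such a curve $w'$ is bounded and $\frac d{dt}\tilde P=O(\tilde P/t)$. By (8),
$$\partial_t\tilde P=\tfrac d{dt}\tilde P-\nabla_w\tilde P^Tw'=O(\|\nabla_w\tilde P\|),$$
a contradiction. Outside the cone we use (3). Since $\nabla\tilde P\ne0$ off $X'$, enlarging the constant gives the strict inequality (6).

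Finally, by (S2), replace $\tilde P$ off $X'$ by a Nash function that lies between $\tilde P/2$ and $2\tilde P$ and still satisfies (6). ∎

**Theorem 4.1.** *Suppose that $\dim X\le n-6$, which holds if $\kappa\le n-6$. Let $f$ be $C^2$, and let $X$ be bounded or $f$ be semialgebraic. For almost every $c\in\mathbb R^n$, the objective $f_c(x)=f(x)-c^Tx$ has finitely many E-stationary points on $X$. Moreover, for every integer $\ell\ge1$ there is a $C^\ell$ defining function $P$ of $X$ such that the AKKT points of*
$$\min f_c(x)\quad\text{s.t.}\quad P(x)\le0 \tag{9}$$
*are exactly these points.*

*Proof. Step 1: the choice of $c$.* There are countably many Nash cells in $\mathbb R^n\times\mathbb R^n$ that are defined over $\mathbb K$ and have dimension at most $n$. By Sard's theorem, almost every $c$ is a regular value of the $C^1$ map $(x,\xi)\mapsto\nabla f(x)+\xi$ on all of them. Fix such a $c$.

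Let $\mathcal N$ be a $\mathbb K$-semialgebraic set of dimension at most $n$. Call $x$ a *candidate* of $\mathcal N$ if $(x,-\nabla f_c(x))\in\mathcal N$. Such a pair lies in no $\mathbb K$-semialgebraic set of dimension less than $n$, so it has transcendence degree $n$. Near it, $\mathcal N$ is a single $n$-dimensional cell. By the inverse function theorem, candidates are isolated.

Apply (S2) to the distance from $X$. This gives a $C^\ell$ defining function $P_0$ on $\mathbb R^n$ that is Nash off $X$, and we may take it over $\mathbb K$. By Lemma 4.1(b), the candidates of $\mathcal N(P_0)$ form a closed discrete set. This set is bounded or semialgebraic, hence finite. By Theorem 3.1 it contains all E-stationary points.

*Step 2: passage to a slice.* Let $x^*$ be a candidate that is not E-stationary. Use adapted coordinates $(s,u)$ at $x^*$, with $u\in\mathbb R^m$. By Lemma 4.1(b), $-\nabla f_c(x^*)=(0,v)$. By Step 1, the $n$ coordinates of $(s^*,v)$ are algebraically independent over $\mathbb K$.

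Put $X'=\{u:(s^*,u)\in X\}$ and $p=P_0(s^*,\cdot)$. By (S3), $\dim X'\le m-6$. Since $v$ is generic over $\mathbb K(s^*)$, the vector $\nu=v/\|v\|$ is outside the set $A$ of Lemma 4.2. Write $u=(w,t)$ as there, and consider
$$C(R,\delta)=\{(s,w,t)\in X:\ 0<t\le\delta,\ \|s-s^*\|\le Rt,\ \|w\|\le Rt\}.$$
Near $x^*$, each of these sets lies in some $D(\theta,r)$, and conversely. So they inherit property (C). The proof of Lemma 3.1, applied to the map $(\max\{\|s-s^*\|,\|w\|\}/t,\ t)$, shows that their inclusions are homotopy equivalences for large $R$ and small $\delta$. Hence $C(R,\delta)$ is contractible for a large integer $R>R_0+1$ and small $\delta$.

Apply Hardt's theorem to the projection $(s,w,t)\mapsto(s,t)$ on $X\cap\{\|w\|\le Rt\}$, over the real closure of $\mathbb K(v)$. The point $s^*$ is generic over this field. So the projection is a product over a box $\{\|s-s^*\|<\delta_1,\ 0<t<\delta_1\}$. For small $\delta$ and $t$, the set $C(R,\delta)$ is therefore homeomorphic to the product of a convex set and $Y_t\cap B_R$. Thus $Y_t\cap B_R$ is contractible, and Lemma 4.5 applies.

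*Step 3: removal of $x^*$.* By (6), $\nabla\tilde P$ avoids an open cone $\Gamma$ that contains $v$, does not contain $0$, and is defined over $\mathbb Q$. By (S3) we may take $\tilde P$ over the real closure of $\mathbb K(s^*)$, on a ball of rational radius. It is then the fiber at $s^*$ of a $\mathbb K$-semialgebraic function $P_1(s,u)$.

Near $x^*$, genericity shows that $P_1$ is continuous and nonnegative with zero set $X$, and that off $X$ it is Nash with $\nabla_uP_1\notin\Gamma$. Replace $P_1$ by a power that is $C^\ell$. No nonnegative multiple of $\nabla_uP_1$ lies in $\Gamma$. Hence $x^*$ is not a candidate of $\mathcal N(P_1)$.

*Step 4: gluing.* By Lemma 4.1(b) and Step 1, a small closed ball $B$ about $x^*$ contains no other candidate of $\mathcal N(P_0,P_1)$. Take a semialgebraic $C^\ell$ function $\chi$ with values in $[0,1]$, equal to $1$ near $x^*$ and supported in the interior of $B$. Put
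$$P=\chi^NP_1+(1-\chi)^NP_0,\qquad\Xi=\chi^N\nabla P_1+(1-\chi)^N\nabla P_0 .$$
Write $\varrho=\operatorname{dist}(x,X)$. On $B\setminus X$ near $X$, Lemma 4.1(a) gives $\|\Xi\|\ge P\varrho^{-a}$. The Łojasiewicz inequality gives $P\ge2^{-N}\min\{P_0,P_1\}\ge2^{-N}\varrho^M$. The exponents $a$ and $M$ do not depend on $N$. Since $\chi^{N-1}P_1=(\chi^NP_1)^{1-1/N}P_1^{1/N}$, and similarly for $P_0$,
$$\|\nabla P-\Xi\|=O(P^{1-1/N})=O(P\varrho^{-M/N}).$$
For $N>M/a$ this is $o(\|\Xi\|)$ as $\varrho\to0$. So $\mathcal N(P)\subset\mathcal N(P_0,P_1)$ over $B$. As $P=P_1$ near $x^*$, the set $\mathcal N(P)$ has no candidate in $B$.

Make this modification in disjoint balls around the finitely many candidates that are not E-stationary. Every remaining AKKT point is E-stationary. The reverse inclusion is Theorem 3.1. ∎

**Remark 4.1.** If $\kappa>n-6$, append at most five variables constrained to be zero. This does not change the descent links, and Theorem 4.1 applies in the larger space. The proofs of Theorems 3.1 and 4.1 use no property of the cardinality constraint. With at most six extra variables, they cover every closed semialgebraic feasible set, including those given by complementarity or rank constraints.

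## 5 Consequences for the Safeguarded Augmented Lagrangian Method

For a reformulation with variables $z=(x,y)$, the augmented Lagrangian is
$$\mathscr L(z,\Lambda,\rho)=f(x)+\frac\rho2\Big(\big\|(G(z)+\lambda/\rho)_+\big\|^2+\big\|H(z)+\mu/\rho\big\|^2\Big),\qquad\Lambda=(\lambda,\mu).$$
The safeguarded method [10, 17] uses bounded estimates $\bar\Lambda^k$ and accepts any $z^k$ with
$$\|\nabla_z\mathscr L(z^k,\bar\Lambda^k,\rho_k)\|\le\epsilon_k,\qquad\epsilon_k\to0. \tag{10}$$

**Theorem 5.1.**

*(i) Take any faithful reformulation, any bounded $\bar\Lambda^k$ and any $\rho_k\to\infty$. For each E-stationary point $x^*$ there are $\epsilon_k\to0$ and points $z^k$ satisfying (10), with $x^k\to x^*$ and $\operatorname{dist}(z^k,Z)\to0$.*

*(ii) Let $c$ and $P$ be as in Theorem 4.1. When the method is applied to (9), every feasible accumulation point is E-stationary for $f_c$.*

*Proof.* (i) The functions $\psi_k=\mathscr L(\cdot,\bar\Lambda^k,\rho_k)-f$ are nonnegative and are at most $\|\bar\Lambda^k\|^2/(2\rho_k)$ on $Z$. They tend to infinity uniformly on compact sets disjoint from $Z$. Apply Theorem 3.1.

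(ii) With $\lambda^k=(\bar\lambda^k+\rho_kP(x^k))_+$, condition (10) gives $\nabla f_c(x^k)+\lambda^k\nabla P(x^k)\to0$. So feasible accumulation points are AKKT points of (9). ∎

For a fixed description with rational polynomial data, AKKT at a rational point is decidable by quantifier elimination. This changes when the description may vary.

**Theorem 5.2.** *No algorithm decides the following question. Given a problem (1) in which $f,g,h$ are linear with integer coefficients, does $X$ have a description for which the origin is not an AKKT point?*

*Proof.* Contractibility of finite simplicial complexes is undecidable, by a theorem of Novikov; see the appendix of [22]. Let $\Delta$ be a nonempty complex with $l$ vertices and $J$ facets, and put $M=l+6$. Use variables $x\in\mathbb R^l$ and $z_{F,j}$, where $F$ is a facet and $1\le j\le M$. Consider
$$\min\,-e^Tx\quad\text{s.t.}\quad x\ge0,\quad z_{F,j}=\sum_{i\notin F}x_i,\quad\|(x,z)\|_0\le MJ-1 .$$
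If the support of $x$ lies in a facet, at most $l+M(J-1)$ variables are nonzero. Otherwise all $MJ$ variables $z_{F,j}$ are nonzero.

Let $z'$ be the vector of residuals of the equations. In the linear coordinates $(x,z')$, the feasible set is $\operatorname{cone}(\Delta)\times\{0\}$, which has codimension at least $6$. For every objective $-c^T(x,z')$ whose vector $c$ has positive $x$-part, the descent link of the origin is $\Delta$.

If $\Delta$ is not contractible, Theorem 3.1 shows that the origin is AKKT for every description. If $\Delta$ is contractible, Theorem 4.1 with $f=0$ gives such a $c$ and a description for which the origin is not AKKT. The linear maps $(x,z')\mapsto(Dx+Ez',z')$, with $D$ positive diagonal, preserve the feasible set and act transitively on these objectives. Composing with one of them gives the required description for $-e^Tx$. The answer is therefore yes exactly when $\Delta$ is contractible. ∎

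## 6 Final Remarks

Under the hypotheses of Theorem 4.1, and for almost every linear perturbation, a point survives all faithful reformulations exactly when its descent link is not contractible. CC-PAM-stationarity cannot be improved by reformulation at the points of Proposition 3.2 with $J=\emptyset$ and nonzero $\gamma_i$ on $I_0(x^*)$. With sign constraints it can leave exponentially many removable candidates. By Theorem 5.2, no condition that is decidable from the data identifies the removable points of all problems.

Theorem 4.1 is an existence result, and its description depends on the objective. We do not know whether one description can be optimal for almost all linear perturbations at once, nor how far the codimension six can be reduced. Example 3.2 suggests looking for explicit optimal descriptions of structured feasible sets.
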